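# Hardness of Off-Policy Evaluation from Two Memoryless Loggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two datasets together cover a POMDP, can they be used together to evaluate a policy? With one memoryless logger, belief coverage and outcome revealing give polynomial sample complexity. We show that this fails with two. Our loggers are coins of bias $3/4$ and $1/4$, each episode is labelled with its logger, and every policy reveals the hidden state after every history. For horizon $H$ and pooled coverage constant $H^7\le C_H\le e^H$, evaluation to accuracy $1/8$ at confidence $1-\delta$ takes $\exp(\Theta(\sqrt{H\log C_H}))\log(1/\delta)$ episodes in the worst case. Twenty-six states per stage already force $\exp(\Omega(H^{1/4}))$ episodes under polynomial coverage. The two candidate models pass their disagreement back and forth between the datasets, and it shrinks at each exchange. Under a coverage condition that assigns each observable cell of states to a single logger, we find a threshold: two loggers can always be pooled at polynomial cost, and three cannot.

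## 1 Introduction

Data for off-policy evaluation (OPE) often come from several logging policies. In a fully observed process this causes no difficulty. Each transition can be estimated from whichever dataset visits it, so only the union needs good coverage. In a partially observable Markov decision process (POMDP), Zhang and Jiang (2025) proved a polynomial guarantee for a single memoryless logger whose histories cover the hidden state and whose futures reveal it. We ask whether the same holds for a union of such datasets.

A mixture of memoryless policies depends on history, and Jajoo (2026) proved that history-dependent logging can be exponentially hard. In that construction, however, every logger with action coverage soon erases the hidden state. Revealing holds only on average over histories, because the logger's later actions repeat what it remembers. One might therefore hope that hardness disappears when the environment itself reveals the state, especially if the only history dependence is the choice of dataset. We show that it persists, and we determine its order.

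**Contributions.** We prove a superpolynomial lower bound for two loggers that draw their actions i.i.d., in environments where every policy is revealing. Its exponent is optimal up to a constant factor, jointly in the horizon and the coverage constant. A second version has a bounded number of states per stage. Under cellwise coverage, we prove a polynomial guarantee for two loggers and a superpolynomial lower bound for three.

**Relation to prior work and scope.** The closest results are the exponential lower bounds of Jajoo (2026) and Luo et al. (2026). Both use revealing averaged over the logger's histories, and in both it fails after a fixed history. We take the picture of hidden lanes and reset gates from Jajoo. Luo et al. also prove a polynomial guarantee from history-conditional value decoders that are *common to all candidates*. Our lower bound implies that history-conditional revealing within each candidate does not supply such decoders at polynomial cost.

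Work on multiple loggers has studied how to weight datasets in bandits and fully observed processes (Agarwal et al., 2017; Chen et al., 2020; Kallus et al., 2021). Our upper bounds build on the operator telescoping of Liu et al. (2022) and Zhang and Jiang (2025). The bounded-state example uses standard AND–OR amplification (Valiant, 1984), familiar from the coin problem for branching programs (Brody and Verbin, 2010).

Our coverage constants grow polynomially with $H$, whereas those of Jajoo and Luo et al. are absolute. This still excludes every guarantee polynomial in the horizon and the coverage constants.

## 2 A corridor with cancelling gates

The actions are $+$ and $-$. For $j\in\{+,-\}$, logger $\pi^j$ plays $j$ with probability $3/4$, independently at each stage. The learner observes the whole state except for one hidden bit, the *lane*.

### 2.1 Detecting the logger

The environment guesses which logger is acting by running an automaton on the actions.

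**Definition 2.1 (Detector).** A *$(k,w,\nu,\beta)$-detector* is a deterministic automaton that reads $k$ bits while moving through layers $Q_0,\dots,Q_k$. Each layer has at most $w$ nodes, all reachable. The first layer is a single node, and $Q_k=\{\text{accept},\text{reject}\}$. The *top node* of $Q_t$ is the node reached by $1^t$. We require:

1. Changing an input bit from 0 to 1 never turns acceptance into rejection.
2. On i.i.d. $\mathrm{Ber}(3/4)$ bits it rejects with probability at most $\beta$. On i.i.d. $\mathrm{Ber}(p)$ bits with $p\le1/4$ it accepts with probability at most $\beta$.
3. On i.i.d. $\mathrm{Ber}(3/4)$ bits, each top node is visited with probability at least $\nu$.

In particular, $1^k$ is accepted and $0^k$ is rejected. Lemma A.1 gives the two detectors we use.

### 2.2 Two candidate environments

Fix a detector, an integer $B\ge1$, and $\kappa\in(0,1/5]$. Let $d$ be the least integer with $2^d>w+2$. Put $h_1=k+d+3$, assume $H\ge h_1+Bk$, and set $\eta=1/(4H)$.

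**Screening.** There is one initial state. The first action $j$ selects *side* $j$ and starts the detector, which reads the bit $\mathbf 1\{a=j\}$ from each of the next $k$ actions. When it reads a 1 at a top node, it *slips* with probability $\eta$ to a uniformly random node of the next layer.

A rejected episode enters an absorbing state $\bot$. An accepted episode records $d$ more such bits as an address $\lambda$. At stage $h_1-1$ it is then in the *port* $(j,\lambda)$. All these states are observed, and we call them *control states*.

**The corridor.** From stage $h_1$ on there are two observed absorbing *exits*, labelled $+$ and $-$. There is also a corridor of $B$ blocks. Block $i$ occupies stages $h_1+(i-1)k+t$ for $0\le t<k$. Its states are pairs $(q,z)$, where the node $q\in Q_t$ is observed and the lane $z\in\{+,-\}$ is hidden.

Let $\sigma_i=+$ for odd $i$ and $\sigma_i=-$ for even $i$. In block $i$ the lane stays fixed, and the detector reads $\mathbf 1\{a=\sigma_i\}$ without slips. On rejection, the episode goes to the exit labelled by its lane. On acceptance, it crosses *gate $i$* and starts block $i+1$. After gate $B$ it goes to the exit labelled by its lane. Gates take no extra step.

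In $M_0$ the gates do nothing. In $M_1$, gate $i$ resets the lane to $\sigma_i$ with probability $\gamma_i$, where

$$
\gamma_1=\frac12,\qquad \gamma_{i+1}=\frac{\kappa\gamma_i}{1-\kappa+\kappa\gamma_i}. \tag{2.1}
$$

Thus $\gamma_{i+1}\le\frac54\kappa\gamma_i\le\gamma_i/4$ and $\sum_i\gamma_i\le2/3$.

**Ports.** The *special port* $(+,1^d)$ moves to the start of block 1 under either action and is absent from later stages. The lane it creates is uniform in $M_0$ and equals $-$ in $M_1$.

The other ports are *ordinary* and behave identically in both models. An ordinary port on side $j$ stays put under action $j$. Under any other action it stays put with probability $1-\eta$, and otherwise draws its next state from its *entry law*. The entry laws of side $j$ for stage $h\ge h_1$ are:

- the point mass on each exit;
- if $h$ is layer $t$ of block $i$, one law for each $q\in Q_t$, which places the episode at node $q$ with a lane drawn as follows.

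| Side | Lane $\sigma_i$ | Lane $-\sigma_i$ |
|---|---|---|
| $j=\sigma_i$ | $1$ | $0$ |
| $j=-\sigma_i$ | $1-\kappa$ | $\kappa$ |

Each side has at most $w+2$ entry laws and at least $w+2$ ordinary ports. At each stage, assign one law to each ordinary port so that every law is used.

**Reward and target.** The reward is 1 at stage $H$ in exit $+$, and 0 otherwise. The target $\pi_e$ plays $+$ before stage $h_1$ and $-$ from then on. It reaches the special port with a probability $\alpha\ge1-k\eta\ge3/4$ common to both models, and otherwise reaches $\bot$. Block 1 rejects it, so

$$
J_{M_0}(\pi_e)=\alpha/2\ge3/8,\qquad J_{M_1}(\pi_e)=0. \tag{2.2}
$$

**Why the loggers miss the difference.** Under $\pi^+$, an episode from the special port almost always crosses gate 1, which makes its lane uniform in both models. Gate 1 also disturbs some episodes of $\pi^-$ that entered partway through the block. Those episodes almost always cross gate 2, whose strength is chosen to undo the disturbance. Gate 2 in turn disturbs some episodes of $\pi^+$, and so on. Each gate is about $\kappa$ times as strong as the one before, and only the last goes uncorrected.

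## 3 Setup and coverage conditions

A POMDP has finite layers $\mathcal S_1,\dots,\mathcal S_H$, finite observation and action sets, emissions $O_h(o\mid s)$, and transitions $T_h(s'\mid s,a)$. The reward is a known function of the time-tagged observation, with values in $[0,1]$. A policy chooses $a_h$ from $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and $o_h$. It is *memoryless* if it uses only $h$ and $o_h$. Its trajectory law in $M$ is $P_M^\pi$, and its expected return is $J_M(\pi)$.

The learner knows a finite class $\mathcal M$ of models with common spaces and reward. It also knows the target and $m$ memoryless loggers $\pi^j$. It receives $n$ independent episodes from each logger in an unknown $M\in\mathcal M$, labelled by logger. An estimator is *$(\epsilon,\delta)$-accurate* if, in every candidate, it is within $\epsilon$ of $J_M(\pi_e)$ with probability at least $1-\delta$.

Let $b_h$ be the conditional law of $s_h$ given $\tau_{h-1}$, and write $\mathbb E^j$ for expectation under $\pi^j$. For a policy $\rho$ started at stage $h$, let $U_h^\rho(f,s)$ be the probability of the future $f=(o_h,a_h,\dots,o_H,a_H)$ from state $s$. Define

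$$
\Sigma_h^j=\mathbb E^j[b_hb_h^\top],\qquad
G_h^\rho=(U_h^\rho)^\top\operatorname{diag}(U_h^\rho\mathbf 1)^{-1}U_h^\rho,
$$

omitting zero rows. These are the matrices of Zhang and Jiang (2025). Including $a_H$ in the future does not change $G_h^\rho$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm.

**Definition 3.1 (Coverage and revealing).** Each condition below is required in every candidate and at every stage $h\le H$.

- *Action coverage:* $\pi^j_h(a\mid o)\ge1/C_A$ for all $j,o,a$.
- *Pooled belief coverage:* $\frac1m\sum_j\Sigma_h^j\succeq I/C_H$.
- *Revealing* for a policy $\rho$: $\|(G_h^\rho)^{-1}\|\le C_F$.

We say that *every policy is revealing* if the last bound holds for every $h$ and every policy started at $h$. This includes the continuation of any history-dependent policy after any fixed history.

## 4 Main result

**Theorem 4.1 (Hardness of pooling two loggers).** There are absolute constants $c>0$ and $H_0$ with the following property. For $H\ge H_0$ and $H^7\le C\le e^H$, there is a class $\{M_0,M_1\}$ such that:

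1. There are two actions and $O(\sqrt{H\log C})$ states per stage. The return lies in $[0,1]$.
2. The two loggers draw i.i.d. actions, with $C_A=4$. The target is deterministic and depends only on the stage.
3. Pooled belief coverage holds with $C_H=C$, and every policy is revealing with $C_F=9$.
4. For $0<\delta\le1/4$, every $(1/8,\delta)$-accurate estimator needs
$$
n\ge\exp\bigl(c\sqrt{H\log C}\bigr)\log(1/\delta).
$$

For each $H\ge H_0$ there is also such a class with at most 26 states per stage and $C_H=H^4$, for which the bound is $n\ge\exp(cH^{1/4})\log(1/\delta)$.

The theorem also applies to the single history-dependent logger that picks one of the two coins at the start of each episode, since its data can be simulated from labelled data. That logger has the same $C_A$ and $C_H$. It has $C_F=9$ both after every fixed history and in the behavior-marginal sense of Jajoo (Lemma A.4).

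**Corollary 4.2 (Matching dependence on horizon and coverage).** Let $N_{H,C}(\delta)$ be the least $n$ that permits $(1/8,\delta)$-accurate evaluation on every instance with two candidates, two revealing memoryless loggers, and $(C_A,C_H,C_F)=(4,C,9)$. Uniformly over $H\ge H_0$, $H^7\le C\le e^H$ and $0<\delta\le1/4$,

$$
N_{H,C}(\delta)=\exp\bigl(\Theta(\sqrt{H\log C})\bigr)\log(1/\delta).
$$

The same holds if every policy is required to be revealing.

Appendix A proves the theorem. The upper bound in the corollary comes from Section 5.

### 4.1 Proof outline

**Coverage.** Slips give every screening state inverse-polynomial probability. The two sides feed each corridor node with two linearly independent lane laws. Hence $C_H=O(w^3H^3/(\nu\kappa^2))$.

**Revealing.** Whatever the policy does, a corridor episode reaches an exit and shows its lane. The gates have total strength at most $2/3$, so the two lanes stay distinguishable.

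**Information.** Unless a detector errs, the gates cancel exactly up to the last one. Under each logger, the two trajectory laws are within total variation $(B+1)\beta+(2\kappa)^B$. A counter achieves $\beta=e^{-\Omega(k)}$, and the coverage budget allows $\kappa=C^{-\Omega(1)}$. Balancing the two terms subject to $Bk\le H/2$ gives the exponent.

## 5 An estimator with the matching exponent

Let $\widehat M$ maximize the likelihood of all the episodes over $\mathcal M$, and report $J_{\widehat M}(\pi_e)$.

**Theorem 5.1 (Upper bound under pooled coverage).** Suppose that any number of revealing memoryless loggers have pooled belief coverage and action coverage with $C_A\ge2$. With probability at least $1-\delta$, simultaneously for all history-dependent policies $\pi$,

$$
|J_{\widehat M}(\pi)-J_M(\pi)|\le H\Lambda\sqrt{\frac{2\log(|\mathcal M|/\delta)}{n}}, \tag{5.1}
$$

where $\Lambda=C_AK\exp\bigl(2\sqrt{H\log C_A\log K}\bigr)$ and $K=8C_HC_F^2$.

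The proof, in Appendix B, cuts the horizon into blocks. It changes measure within one block at a time, and pays a factor $K$ at each boundary. In particular, a bound of order $\exp(\Omega(H))$ like Jajoo's is impossible here when $C_A$ is constant and $C_H,C_F$ are polynomial.

## 6 Cellwise coverage: two loggers and three

In our example, some observed nodes need both datasets to span their two lanes. We now ask what happens when one dataset suffices at each observed location.

Suppose each $\mathcal S_h$ is partitioned into *cells*, and that the observation determines the cell by a rule common to all candidates. This is mixed observability in the sense of Ong et al. (2010). *Cellwise coverage* means that, in each candidate, every cell has a logger $j$ for which the principal submatrix of $\Sigma_h^j$ on that cell is at least $I/C_H$. Choose one such logger and call it the cell's *owner*.

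**Theorem 6.1 (Two loggers can be pooled).** Suppose two memoryless loggers have action coverage and cellwise coverage, and every memoryless policy is revealing. Then the conclusion of Theorem 5.1 holds with
$$
\Lambda=9H^3C_A^3C_H^2C_F^2 .
$$

**Theorem 6.2 (Three cannot).** For all large $H$ there are two candidates with three actions, $O(\sqrt H)$ states per stage, and three loggers that draw i.i.d. actions with $C_A=8$. Pooled and cellwise coverage both hold with $C_H=H^5$, and every policy is revealing with $C_F=9$. For a deterministic target depending only on the stage and $0<\delta\le1/4$, every $(1/16,\delta)$-accurate estimator needs $n\ge\exp(\Omega(\sqrt H))\log(1/\delta)$.

The proofs are in Appendices B and C.

## 7 Why pooled coverage is insufficient

A revealing logger matches the hidden states of two models by comparing the futures it generates in them. Two loggers give two such matchings, and the difficulty is that they may disagree.

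They are forced to agree if both kinds of history can be followed by a common revealing policy $\mu$. Write $\pi\circ_h\mu$ for the policy that follows $\pi$ before stage $h$ and $\mu$ from then on. For two candidates, let $\Delta(\pi)=\|P_M^\pi-P_{M'}^\pi\|$. Lemma B.3 shows that, for memoryless $\mu$ and under either coverage condition,

$$
\sup_\pi\Delta(\pi)\le3HC_AC_HC_F\max_{j,h}\Delta(\pi^j\circ_h\mu). \tag{7.1}
$$

With one logger we take $\mu$ to be that logger, and the data control the right side directly. With several, it suffices to also collect episodes that switch once, at each possible stage, to a fixed logger. Such switches are a standard device in online exploration (Liu et al., 2022; Kwon et al., 2024). They make the environments of Theorem 4.1 easy.

With two loggers and cellwise coverage, a common continuation exists without new data: *in each cell, follow the logger that does not own it.* This policy departs from either logger only in cells that this logger covers, so each dataset can predict it alone. With three loggers a cell has two non-owners, and no policy need agree with both.

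## 8 Discussion

Superpolynomial hardness under history-dependent logging survives when the logger's only memory is an initial coin flip and the environment reveals its state under every policy. For practice, this means that belief coverage measured on a merged log does not certify that the log supports efficient evaluation.

Two questions remain open. We do not know whether pooled memoryless loggers can be superpolynomially hard with $C_A$, $C_H$ and $C_F$ all bounded. For boundedly many states and polynomial coverage, our bounds place the optimal power of $H$ in the exponent between $1/4$ and $1/2$.

## Appendix A. Complete proof of the lower bound

### A.1 Two detectors

**Lemma A.1.** (a) For each $k\ge2$ there is a $(k,\,k,\,2/3,\,e^{-k/32})$-detector.

(b) For all large $\ell$, with $r=\lceil(3/2)^\ell\rceil$, there is an $(\ell2^\ell r,\,4,\,\tfrac12(3/4)^\ell,\,e^{-r/2})$-detector.

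*Proof.* (a) Start a counter at $q_0=0$. A 0 increases it by one, and a 1 replaces $q$ by $\max(q-1,0)$. Accept when $q_k\le k/4$. For $t<k$ the reachable nodes are $0,\dots,t$, and the top node is 0. Acceptance is monotone in the bits.

On $\mathrm{Ber}(3/4)$ bits, $\Pr(q_t\ge u)\le3^{-u}$ for every integer $u\ge0$. This follows by induction on $t$, because for $u\ge1$,
$$
\Pr(q_{t+1}\ge u)=\tfrac14\Pr(q_t\ge u-1)+\tfrac34\Pr(q_t\ge u+1).
$$
So $\Pr(q_t=0)\ge2/3$, and rejection has probability at most $3^{-k/4}$. The final counter is at least the number of zeros minus the number of ones. When $p\le1/4$ this difference has mean at least $k/2$, and Hoeffding's inequality bounds the acceptance probability by $e^{-k/32}$.

(b) Divide the input into $r$ groups, each made of $2^\ell$ runs of $\ell$ bits. Accept if every group contains an all-ones run. This rule is monotone. Four nodes suffice, recording the first of the following that applies:

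- an earlier group has failed;
- the current group has succeeded;
- the current run contains no zero so far;
- the current run contains a zero.

Delete unreachable nodes. On $\mathrm{Ber}(3/4)$ bits a group fails with probability at most $\exp(-(3/2)^\ell)\le e^{1-r}$, so rejection has probability at most $re^{1-r}\le e^{-r/2}$. When $p\le1/4$, acceptance has probability at most $2^{-\ell r}\le e^{-r/2}$.

The automaton is at the top node whenever all completed groups have succeeded and the first run of the current group has contained only ones. On $\mathrm{Ber}(3/4)$ bits this has probability at least $\frac12(3/4)^\ell$. ∎

### A.2 Pooled belief coverage

Since $w\ge2$, we have $2^d\le6w$. Each stage has at most $S=2^{d+1}+2w+2=O(w)$ states.

**Lemma A.2 (Control states are visited).** Under $\pi^j$, in either model, the initial state, the state $\bot$, and every control state on side $j$ have probability at least $p_0=\nu\eta/(24w^2)$ at each stage where they exist.

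*Proof.* Generate the slips by independent coins. With probability at least $(3/4)^2$, the first action is $j$ and no coin fires. Hence each top node on side $j$, including the accepting node, has probability at least $\nu/2$.

A slip from a top node gives each node of the next layer probability at least $(\nu/2)(3/4)\eta/w\ge p_0$. This includes $\bot$, which is absorbing. Each value of each address bit has probability at least $1/4$. An ordinary port is never left with probability at least $1-H\eta=3/4$. So address states and ports have probability at least $(\nu/2)4^{-d}(3/4)\ge\nu/(96w^2)\ge p_0$. ∎

**Lemma A.3 (Belief coverage).** Both models have pooled belief coverage with $C_H=O(w^3H^3/(\nu\kappa^2))$.

*Proof.* At stage 1 the matrix is the scalar 1. Fix $h\ge2$ and $y\in\mathbb R^{\mathcal S_h}$. Let $Y$ be the maximum of $|\langle y,T_{h-1}(\cdot\mid s,a)\rangle|$ over control states $s\in\mathcal S_{h-1}$ and actions $a$. Control states are observed, so the belief after $(s,a)$ is $T_{h-1}(\cdot\mid s,a)$. Lemma A.2 gives

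$$
y^\top\Bigl(\frac1m\sum_j\Sigma_h^j\Bigr)y\ge\frac{p_0}{mC_A}\,Y^2. \tag{A.1}
$$

We claim that $\|y\|_\infty\le4Y/(\eta\kappa)$.

If $h<h_1$, each state is reached with probability at least $3/4$ from some control state under some action. Applying this to a state that maximizes $|y|$ gives $Y\ge\|y\|_\infty/2$.

If $h\ge h_1$, then $\bot$ and each ordinary port stay put under some action, so $|y|\le Y$ on these states. A port with entry law $p$ also has the transition $(1-\eta)e_{\rm port}+\eta p$, where $e_s$ denotes a point mass. Hence $|\langle y,p\rangle|\le2Y/\eta$ for every entry law. This bounds $|y|$ at the exits. At a node $q$ of block $i$ it gives
$$
|y(q,\sigma_i)|\le2Y/\eta,\qquad
|(1-\kappa)y(q,\sigma_i)+\kappa y(q,-\sigma_i)|\le2Y/\eta .
$$
Therefore $|y(q,-\sigma_i)|\le4Y/(\eta\kappa)$, which proves the claim.

Since $\|y\|_2^2\le S\|y\|_\infty^2$, (A.1) gives $C_H\le16mC_AS/(p_0\eta^2\kappa^2)$. ∎

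### A.3 Revealing under every policy

**Lemma A.4.** In both models every policy is revealing with $C_F=9$. The same bound holds for the behavior-marginal outcome matrix of the mixture of the two loggers.

*Proof.* We allow a different policy in each column of $U$. This covers the behavior-marginal matrix, whose columns mix the loggers with state-dependent weights.

The future begins with the current observation, so $G$ is block diagonal. A fully observed state contributes the block 1. A corridor node contributes the block of two columns $u_+,u_-$, one for each lane. As in Jajoo (2026, Appendix A), this block is symmetric and stochastic, and its inverse has norm $1/\lambda$, where $\lambda$ is its second eigenvalue. By direct calculation and Cauchy–Schwarz,

$$
\lambda=\frac12\sum_f\frac{(u_+(f)-u_-(f))^2}{u_+(f)+u_-(f)}\ge\mathrm{TV}(u_+,u_-)^2. \tag{A.2}
$$

Every corridor episode reaches an exit by stage $H$. From lane $z$, it reaches exit $-z$ only if some gate with $\sigma_i=-z$ fires. These two error probabilities sum to at most $\sum_i\gamma_i\le2/3$. The probabilities of exit $+$ under $u_+$ and $u_-$ thus differ by at least $1/3$, and $\lambda\ge1/9$. ∎

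### A.4 Information in a logged trajectory

**Lemma A.5 (Slips do not help).** If an episode passes screening, then the detector without slips accepts the same $k$ bits.

*Proof.* We maintain the invariant that every suffix accepted from the current node completes the bits read so far to an accepted string. An ordinary step preserves this. A slip replaces a step to the next top node by a step to some node of the same layer. By reachability and monotonicity, every suffix accepted from that node is accepted from the top node. So a slip also preserves the invariant. Apply it at layer $k$. ∎

**Lemma A.6 (The gates cancel).** For each logger $\pi^j$,
$$
\mathrm{TV}\bigl(P_{M_0}^{\pi^j},P_{M_1}^{\pi^j}\bigr)\le\zeta:=(B+1)\beta+(2\kappa)^B .
$$

*Proof.* The *route* of an episode consists of its actions and states, with lanes and exit labels erased. It has the same law in both models. The observed trajectory is determined by the route and, if an exit is reached, its label. Given the route, the law of that label is found by applying the gates crossed to the lane law at entry.

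Call a route *typical* if it does not pass screening on a side other than $j$ and, for every $i$, the detector accepts the $k$ bits $\mathbf 1\{a=\sigma_i\}$ played during block $i$ exactly when $\sigma_i=j$. These bits are defined wherever the episode happens to be. By Lemma A.5, a route is atypical with probability at most $(B+1)\beta$.

Fix a typical route. If it never enters the corridor, the two conditional laws agree. Otherwise it enters from side $j$, and there are three cases.

*It enters from the special port.* Then $j=+$, and it crosses gate 1. In $M_1$ this turns lane $-$ into a uniform lane, as in $M_0$. It crosses no further gate, because block 2, if present, rejects it.

*It enters block $i$ from an ordinary port, and $\sigma_i=j$.* Its lane is $\sigma_i$, so gate $i$ has no effect if crossed. If it reaches block $i+1$, it is rejected there. The laws agree.

*It enters block $i$ from an ordinary port, and $\sigma_i=-j$.* Its lane equals $j$ with probability $\kappa$. If it is rejected in block $i$, the laws agree. Otherwise gate $i$ lowers this probability in $M_1$ to $p=\kappa(1-\gamma_i)$. If $i<B$, block $i+1$ accepts it, and by (2.1) gate $i+1$ raises the probability to
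$$
p+\gamma_{i+1}(1-p)=\kappa .
$$
Block $i+2$, if present, rejects it, so the laws agree. If $i=B$, they differ by $\kappa\gamma_B\le(2\kappa)^B$.

Averaging over routes proves the lemma. ∎

*Proof of Theorem 4.1.* Suppose $\zeta\le1/2$. Couple each of the $mn$ episodes maximally across the two models, and give the estimator the same random seed in both. With probability at least $(1-\zeta)^{mn}\ge e^{-2mn\zeta}$ it returns the same estimate. By (2.2), that estimate fails in at least one model. Thus $2\delta\ge e^{-2mn\zeta}$, and for $\delta\le1/4$,

$$
n\ge\frac{\log(1/\delta)}{4m\zeta}. \tag{A.3}
$$

It remains to choose the parameters. All inequalities below are for large $H$.

For the first assertion, let $\Gamma=\sqrt{H\log C}$, so that $\sqrt H\le\Gamma\le H$. Use Lemma A.1(a) with
$$
k=\lceil\Gamma/8\rceil,\qquad B=\lfloor H/(2k)\rfloor,\qquad\kappa=C^{-1/16}.
$$
Then $k\le\Gamma/4$, $B\ge H/\Gamma$, and $h_1+Bk\le3H/4+O(\log H)\le H$. Lemma A.3 gives a coverage constant $O(H^6C^{1/8})=O(C^{55/56})$, which is at most $C$. Since $2\kappa\le C^{-1/32}$,
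$$
\zeta\le He^{-\Gamma/256}+e^{-\Gamma/32}=e^{-\Omega(\Gamma)}.
$$

For the second assertion, use Lemma A.1(b) with $\ell=\lfloor\log_5H\rfloor$, $B=r$ and $\kappa=1/5$. Here $w=4$ and $d=3$, so $S=26$. The construction takes $O(\ell(9/2)^\ell)\le H$ stages. Since $(4/3)^4<5$, we have $1/\nu\le2H^{1/4}$, and the coverage constant is $O(H^{13/4})\le H^4$. Since $(3/2)^4>5$, we have $r\ge(H/5)^{1/4}$, and
$$
\zeta\le(r+1)e^{-r/2}+(2/5)^r=\exp(-\Omega(H^{1/4})).
$$

In both cases Lemma A.4 gives revealing, and (A.3) gives the sample bound. ∎

## Appendix B. Proofs for the estimator

Fix the true model $M$ and a candidate $M'$. Primes mark objects of $M'$, and expectations are taken in $M$. Put $\varepsilon_0=\max_j\Delta(\pi^j)$. Note that $C_H,C_F\ge1$.

### B.1 Comparing two models

**Lemma B.1 (Likelihood).** If $\sup_\pi\Delta(\pi)\le\Lambda\varepsilon_0$ for every $M'$, then (5.1) holds with probability at least $1-\delta$.

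*Proof.* Apply Markov's inequality to the square root of the likelihood ratio, and use $\sum_x\sqrt{P(x)Q(x)}\le(1-\mathrm{TV}(P,Q)^2)^{1/2}$. The likelihood of $M'$ is then at least that of $M$ with probability at most $e^{-n\varepsilon_0^2/8}$. By a union bound, with probability at least $1-\delta$ the maximizer has $\varepsilon_0\le\sqrt{8\log(|\mathcal M|/\delta)/n}$. Finally, the values of $\pi$ in the two models differ by at most $H\Delta(\pi)/2$. ∎

Add a stage $H+1$ with a single state and $U_{H+1}=1$. Let
$$
W_h(o,a)=T_h(\cdot\mid\cdot,a)\operatorname{diag}(O_h(o\mid\cdot)).
$$
For every vector $u$ we have $\sum_o\max_a\|W_h(o,a)u\|\le\|u\|$.

Let $v(\tau)$ be the initial distribution multiplied by these operators along $\tau$. Let $\pi(\tau)$ be the product of the action probabilities. Then $\pi(\tau)v(\tau)$ is the joint law of the history and the next state. For every seminorm $N$,
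$$
\mathbb E^\pi N(b_h)=\sum_{\tau}\pi(\tau)N(v(\tau)),
$$
where $\tau$ ranges over histories of length $h-1$. If $\pi_\tau$ is the continuation of $\pi$ after $\tau$, then also

$$
\Delta(\pi)=\sum_\tau\pi(\tau)\,\bigl\|U_h^{\pi_\tau}v(\tau)-U_h'^{\,\pi_\tau}v'(\tau)\bigr\|. \tag{B.1}
$$

When there are cells, let $P_x$ be the coordinate projection onto cell $x$. Call $N$ *additive* if $N(u)=\sum_xN(P_xu)$ for all $u$.

**Lemma B.2 (From beliefs to all vectors).** Under pooled coverage, every seminorm on $\mathbb R^{\mathcal S_h}$ satisfies
$$
N(u)\le C_H\|u\|\max_j\mathbb E^jN(b_h).
$$
Under cellwise coverage, if $N$ is additive and $j$ owns $x$, then $N(P_xu)\le C_H\|P_xu\|\,\mathbb E^jN(b_h)$. Summing over cells gives the first inequality for additive $N$.

*Proof.* Let $\Sigma$ be the pooled matrix. Then $u=\frac1m\sum_j\mathbb E^j[b_h\,b_h^\top\Sigma^{-1}u]$, and $|b_h^\top\Sigma^{-1}u|\le C_H\|b_h\|_2\|u\|_2\le C_H\|u\|$. Apply $N$ and the triangle inequality. For the cellwise statement, argue in the same way with $P_xb_h$ under $\pi^j$, and use $N(P_xb_h)\le N(b_h)$. ∎

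A revealing outcome matrix has the left inverse $U^\dagger=G^{-1}U^\top\operatorname{diag}(U\mathbf 1)^{-1}$, with zero columns at omitted futures. The other columns of $U^\top\operatorname{diag}(U\mathbf 1)^{-1}$ are probability vectors, so $\|U^\dagger\|\le C_F$.

Given a revealing memoryless policy $\mu$, define
$$
L_h=(U_h'^{\,\mu})^\dagger U_h^\mu,\qquad r(\tau)=v'(\tau)-L_hv(\tau),\qquad R_h(\pi)=\sum_\tau\pi(\tau)\|r(\tau)\|.
$$
Then $R_{H+1}(\pi)=\Delta(\pi)$. Since $r=(U_h'^{\,\mu})^\dagger(U_h'^{\,\mu}v'-U_h^\mu v)$, equation (B.1) gives

$$
R_h(\pi)\le C_F\,\Delta(\pi\circ_h\mu). \tag{B.2}
$$

Also define
$$
E_h(o,a)=W_h'(o,a)L_h-L_{h+1}W_h(o,a),\qquad N_h(u)=\sum_o\max_a\|E_h(o,a)u\| .
$$
When there are cells, the first observation of a future determines the cell in both models, so $L_h$ is block diagonal. Hence $E_h(o,a)$ vanishes on coordinates outside the cell of $o$, and $N_h$ is additive.

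**Lemma B.3 (A common continuation).** Let $\varepsilon_{j,\mu}=\max_{h\le H+1}\Delta(\pi^j\circ_h\mu)$. For every logger $j$ and policy $\pi$,

$$
\mathbb E^jN_h(b_h)\le2C_AC_F\,\varepsilon_{j,\mu},\qquad
\Delta(\pi)\le C_F\,\varepsilon_{j,\mu}+\sum_{h=1}^H\mathbb E^\pi N_h(b_h). \tag{B.3}
$$

Consequently (7.1) holds under pooled or cellwise coverage.

*Proof.* The definitions give
$$
r(\tau,o,a)=W_h'(o,a)r(\tau)+E_h(o,a)v(\tau).
$$
Solve for the last term, and bound the maximum over actions by $C_A$ times the $\pi^j$-average. This gives $\mathbb E^jN_h(b_h)\le C_A(R_h(\pi^j)+R_{h+1}(\pi^j))$, and (B.2) yields the first inequality.

The same identity gives $R_{h+1}(\pi)\le R_h(\pi)+\mathbb E^\pi N_h(b_h)$. Sum over $h$ and use $R_1\le C_F\Delta(\mu)\le C_F\varepsilon_{j,\mu}$ to obtain the second.

Finally, Lemma B.2 bounds each $\mathbb E^\pi N_h(b_h)$ by $2C_AC_HC_F\max_j\varepsilon_{j,\mu}$, which proves (7.1). ∎

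### B.2 Pooled coverage

*Proof of Theorem 5.1.* Let $\Delta_h$ be the supremum of $\Delta(\pi)$ over policies that follow some one logger at all stages before $h$. Then $\Delta_{H+1}=\varepsilon_0$ and $\Delta_1=\sup_\pi\Delta(\pi)$. We claim that for $h<g\le H+1$,

$$
\Delta_h\le4C_HC_F^2\,\Delta_g+C_FC_A^{g-h}\varepsilon_0. \tag{B.4}
$$

Take $\mu$ to be any logger. By (B.2), $R_g(\pi^j)\le C_F\Delta_g$ for every $j$. For a policy $\rho$ started at $g$, put $D^\rho=U_g^\rho-U_g'^{\,\rho}L_g$. Then

$$
U_g^\rho v(\tau)-U_g'^{\,\rho}v'(\tau)=D^\rho v(\tau)-U_g'^{\,\rho}r(\tau). \tag{B.5}
$$

It follows that $\mathbb E^j\|D^\rho b_g\|\le(1+C_F)\Delta_g$ for every $j$. Lemma B.2 now gives $\|D^\rho\|\le\xi:=2C_HC_F\Delta_g$, uniformly in $\rho$.

Let $\pi$ follow $\pi^j$ before stage $h$. The policy $\pi\circ_g\pi^j$ differs from $\pi^j$ in at most $g-h$ stages, so $\Delta(\pi\circ_g\pi^j)\le C_A^{g-h}\varepsilon_0$. Use (B.5) with $\rho=\pi^j$, which is revealing in $M'$, to get
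$$
R_g(\pi)\le C_F\bigl(\xi+C_A^{g-h}\varepsilon_0\bigr).
$$
Using (B.5) again with $\rho=\pi_\tau$, together with (B.1), gives $\Delta(\pi)\le\xi+R_g(\pi)$. This proves (B.4).

Iterate (B.4) backwards over $\lceil H/k\rceil$ blocks of length at most $k$. By induction, $\Delta_1\le K^{\lceil H/k\rceil}C_A^k\varepsilon_0$. Choose $k=\lceil\sqrt{H\log K/\log C_A}\rceil$ and apply Lemma B.1. ∎

*Proof of Corollary 4.2.* Theorem 4.1 gives the lower bound. By Theorem 5.1, $\lceil128H^2\Lambda^2\log(2/\delta)\rceil$ episodes per logger suffice. In the stated range $\log H\le\log C\le\sqrt{H\log C}$, so $\log(H\Lambda)=O(\sqrt{H\log C})$. ∎

### B.3 Two loggers with cellwise coverage

Take the owners in the true model. Let $\Pi_j$ be the set of policies that act as $\pi^j$ in every cell not owned by $j$.

**Lemma B.4 (Deviating in owned cells).** For $\pi\in\Pi_j$, $h\le H$, and every seminorm $N$ on $\mathbb R^{\mathcal S_h}$,
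$$
\mathbb E^\pi N(b_h)\le HC_AC_H\,\mathbb E^jN(b_h).
$$

*Proof.* Put $V_h=N$. For $t<h$, define the seminorm
$$
V_t(u)=\sum_{o,a}\pi_t^j(a\mid o)\,V_{t+1}(W_t(o,a)u).
$$
It is additive, because $W_t(o,a)$ uses only the cell of $o$. Also $\mathbb E^jV_t(b_t)=\bar N:=\mathbb E^jN(b_h)$ for every $t\le h$.

In cells not owned by $j$, the policy $\pi$ agrees with $\pi^j$. In owned cells, its action probabilities are at most $C_A$ times those of $\pi^j$. By Lemma B.2,
$$
\mathbb E^\pi V_{t+1}(b_{t+1})
\le\mathbb E^\pi V_t(b_t)+C_A\,\mathbb E^\pi\!\!\sum_{x\text{ owned by }j}\!\!V_t(P_xb_t)
\le\mathbb E^\pi V_t(b_t)+C_AC_H\bar N .
$$
Sum over $t<h$, starting from $V_1(b_1)=\bar N$. ∎

*Proof of Theorem 6.1.* First apply (B.3) with $\mu=\pi^j$, for which $\varepsilon_{j,\mu}\le\varepsilon_0$. Together with Lemma B.4, it shows that every $\pi\in\Pi_j$ satisfies
$$
\Delta(\pi)\le C_F\varepsilon_0+2H^2C_A^2C_HC_F\varepsilon_0\le3H^2C_A^2C_HC_F\,\varepsilon_0 .
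$$

Now let $\mu$ follow the non-owner in each cell. This policy is memoryless and therefore revealing. Since there are only two loggers, $\mu$ acts as $\pi^j$ in every cell not owned by $j$. Hence $\pi^j\circ_h\mu\in\Pi_j$ for both $j$ and all $h$. Substituting the last display into (7.1) gives
$$
\sup_\pi\Delta(\pi)\le9H^3C_A^3C_H^2C_F^2\,\varepsilon_0 .
$$
Lemma B.1 completes the proof. ∎

## Appendix C. A three-logger variant

This appendix proves Theorem 6.2.

**Construction.** Index the actions, loggers and sides by $\mathbb Z_3$. Logger $j$ plays $j$ with probability $3/4$ and each other action with probability $1/8$. Use Lemma A.1(a) with $k=B=\lfloor\sqrt H/2\rfloor$. Keep the screening, ports, exits and reward of Section 2, with $d$ now the least integer such that $2^d>2w+2$. Still $2^d\le6w$, and $h_1+Bk\le H$ for large $H$. Identify lanes with $\pm1$, so that $\sigma_i=(-1)^{i-1}$.

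There are three parallel corridors, with observed index $c\in\mathbb Z_3$. In every block of corridor $c$, the detector reads $\mathbf 1\{a=c+1\}$. At the end of block $i$, put $u=1$ on acceptance and $u=-1$ on rejection. In both cases the episode crosses a gate. It then starts the next block in corridor $c-u$, or goes to the exit of its lane if $i=B$.

The gate fires with probability $\gamma_i=1/(2^{i+1}-1)$. When it fires, it draws a uniform lane in $M_0$ and sets the lane to $-u\sigma_i$ in $M_1$. With $\gamma_0=1$,

$$
(1-\gamma_i)\gamma_{i-1}=2\gamma_i,\qquad\sum_{i\ge1}\gamma_i\le\frac23,\qquad\sum_{i\ge2}\gamma_i\le\frac27. \tag{C.1}
$$

The entry laws of side $j$ are the point masses on the exits and on the states of corridor $j$. The special port is $(1,1^d)$. It enters block 1 of corridor 0, with a uniform lane in $M_0$ and lane $+1$ in $M_1$. The cells are the sets of states with the same observation.

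**Coverage.** Lemma A.2 is unchanged. Every corridor state is now an entry law by itself, so the proof of Lemma A.3 applies with $\kappa=1$. It gives pooled coverage $O(H^{9/2})\le H^5$. Each diagonal entry of the pooled matrix is an average over loggers, so every singleton cell has an owner.

For a cell of corridor $j$ and either of its states $s$, logger $j$ produces the belief $(1-\eta)e_{\rm port}+\eta e_s$ with probability at least $p_0/8$. Its principal submatrix on the cell is therefore at least $(p_0\eta^2/8)I\succeq H^{-5}I$.

**Revealing.** Run any policy from the two lanes of a cell, using the same randomness. The two runs have the same observations until they exit. If no gate fires, they exit in their initial lanes. If one fires, they exit in the same lane. By (C.1), the probabilities of exit $+$ differ by at least $1/3$, and (A.2) gives $C_F=9$.

**Values.** The target plays 1 before stage $h_1$ and 0 afterwards. It reaches the special port with probability $\alpha\ge3/4$. In $M_0$ its lane stays uniform. In $M_1$ it has $u=-1$ in block 1, so its lane is still $+1$ after the first gate. No later gate fires with probability at least $5/7$. The values thus differ by at least $\frac34(\frac57-\frac12)=\frac9{56}>\frac18$.

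**Information.** Fix logger $j$, and define routes as in Lemma A.6. They again have the same law in both models. Call a route typical if it passes screening on no side other than $j$ and, in every block and for every action $j'$, the detector accepts the bits $\mathbf 1\{a=j'\}$ exactly when $j'=j$. Atypical routes have probability at most $(3B+1)\beta$.

Given a typical route that enters a corridor, let $D$ be the mean lane in $M_1$ minus the mean lane in $M_0$. We claim that in block $i$ of corridor $c$,
$$
D=e\,\sigma_i\gamma_{i-1},\qquad\text{where } e\in\{-1,0,1\},\quad e\equiv j-c\pmod 3 .
$$
On entry from an ordinary port, $e=D=0$. On entry from the special port, $e=D=1$.

If the claim holds before gate $i$, then by (C.1) the difference after it is
$$
(1-\gamma_i)D-u\sigma_i\gamma_i=(u-2e)\,\sigma_{i+1}\gamma_i .
$$
If $e=0$, then $u-2e=\pm1$. If $e\ne0$, the episode did not enter this block from an ordinary port, so it traversed the whole block. Typicality then gives $u=e$, and again $u-2e=\pm1$. Moreover $u-2e\equiv j-(c-u)\pmod3$. This proves the claim for the next block and shows that $|D|=\gamma_B$ at the exit.

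Under each logger, the two trajectory laws are therefore within total variation
$$
(3B+1)e^{-k/32}+\gamma_B/2=\exp(-\Omega(\sqrt H)).
$$
The values differ by more than twice $1/16$, so the coupling argument for (A.3), with $m=3$, proves the theorem. ∎
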